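# No Fixed Number of Observations per Subject Recovers All Sparse Median Graphs in the Nonparanormal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse median graph summarizes the conditional independence graphs of $T$ subjects. Each subject is observed $n$ times and is nonparanormal with its own unrestricted marginal transformations. It is shown that for weak edges no number of subjects can compensate for a bounded $n$. For every $n$, and in all sufficiently high dimensions, the partial correlations among a fixed set of nodes can be given any sufficiently small values, common to all subjects, without changing the law of the within-subject ranks. As a result, every estimator can miss almost all edges of a unanimous median graph, although all subjects have degree at most eight and nearly identity correlation matrices. Conversely, under bounded spectra, $n=O(\log(1/\kappa))$ suffices in every dimension, as $T\to\infty$, to separate unanimous edges of strength $\kappa$ from rare ones. When the subjects share a fixed graph and $n$ is fixed, an edge is detectable from order $\kappa^{-2}$ subjects if and only if it is a bridge. If $k\ge1$ other disjoint paths join its endpoints, at least order $\kappa^{-\max(4,k)}$ subjects are needed. The constants in the lower bounds depend on $n$ and are not explicit.

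## 1 Introduction

The conditional independence graph of a random vector $\boldsymbol X\in\mathbb R^d$ joins two coordinates when they remain dependent given all the others. For a Gaussian vector it is the sparsity pattern of the concentration matrix. The same holds in the nonparanormal family, where $\boldsymbol X$ is Gaussian after unknown increasing transformations of its coordinates (Liu et al., 2009). Rank-based procedures attain the Gaussian rates in this larger family (Liu et al., 2012; Xue and Zou, 2012; Barber and Kolar, 2018). For a single dataset, the relaxation therefore costs very little.

Brain connectivity studies produce one dataset per subject, and their target is a graph for the population. Han et al. (2013) gave each subject its own nonparanormal law and defined the *sparse median graph*, which consists of the most prevalent edges. Their estimator recovers each subject's graph and then takes a vote. Its guarantee requires every subject to be observed long enough to be analyzed alone, and the error bound grows with the number of subjects.

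A main reason for aggregating data is that subjects should be able to substitute for observations. This is known to be possible when the margins are not free. Joint estimators borrow strength across Gaussian datasets (Guo et al., 2011; Danaher et al., 2014). Zhang et al. (2021) recover the union of the graphs from order $(\log d)/T$ observations per subject, for sub-Gaussian subjects close to a common model that satisfies an incoherence condition. Finite Gaussian mixtures are identifiable from one observation per subject (Yakowitz and Spragins, 1968).

However, the model of Han et al. (2013) attaches $d$ unknown functions to every subject. These are incidental parameters in the sense of Neyman and Scott (1948), and only the within-subject ranks are unaffected by them. A few ranks can still be very informative. Four observations give an unbiased estimate of the square of Kendall's tau. They therefore determine whether two variables are *marginally* independent in all subjects or in none, however weak the dependence. This manuscript asks whether any fixed number of observations does the same for *conditional* independence. Three results are obtained.

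1. **No fixed number does** (Theorem 5.2 and Corollary 6.1). Fix $n$ and a set of nodes, and let $d$ be large. There are populations of sparse, well-conditioned subjects that all have the same rank law and realize every sufficiently small matrix of common partial correlations on those nodes. Every graph on these nodes is the unanimous median graph of one of these populations.
2. **Logarithmically many do** (Theorem 5.5). Under bounded spectra, $n\ge C\log(2/\kappa)$ gives consistency as $T\to\infty$, provided the median edges have strength $\kappa$ in all subjects and the other edges are rare. The constant depends neither on the dimension nor on the degrees.
3. **The parametric rate is lost even for a fixed shared graph** (Theorem 5.8). With $n$ fixed and $\kappa\to0$, only bridges can be detected from order $\kappa^{-2}$ subjects. For other edges the exponent grows at least linearly with the connectivity of the endpoints. Gaussian subjects have no such loss.

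The closest earlier results are the following. Shah and Peters (2020) proved that conditional independence is untestable without any model, by hiding information in the fine digits of a conditioning variable. Lemma 5.1 is a Gaussian version of that idea. The new step is to move it, by Hilbert's finiteness theorems, to exact identities between well-conditioned sparse models. Chamberlain (2010) proved results in the spirit of the first and third for binary panel regression. Kendall's (1942) partial tau need not vanish under conditional independence (Korn, 1984), and Corollary 6.2 rules out any first-order repair. The proof of the third result treats orthant probabilities as iterated integrals, following Aomoto (1977).

Section 2 gives notation and background, and Section 3 gives the model. Section 4 constructs an estimator. Section 5 contains the theorems and their proofs. Section 6 applies them to median graphs and to partial rank correlation, and Section 7 is a discussion.

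## 2 Background

Write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For graphs, $\|\mathcal G-\mathcal G'\|_H$ is the number of pairs on which they differ. The set of the $n!$ rankings of $n$ objects is $\mathfrak S_n$. Throughout, $n\ge2$ and all latent Gaussian vectors are centered.

### 2.1 The Nonparanormal

**Definition 2.1.** Let $\mathbf P$ be symmetric with zero diagonal and $\mathbf I-\mathbf P\succ0$. A vector $\boldsymbol X$ is nonparanormal with partial correlation matrix $\mathbf P$ and margins $f=(f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and
$$(f_1(X_1),\dots,f_d(X_d))^T\sim N_d\big(\boldsymbol 0,(\mathbf I-\mathbf P)^{-1}\big).$$

This is the usual family, since scale factors can be absorbed into $f$. The graph of $\boldsymbol X$ is the support of $\mathbf P$. For $0<\delta<1$, let $\mathcal S_d(\delta)$ be the set of such matrices with $\|\mathbf P\|_2\le\delta$. On this set, the latent correlation matrix $\mathbf R$ has its eigenvalues in $[1/M,M]$, where $M:=(1+\delta)/(1-\delta)$.

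### 2.2 Rank-based Statistics

Arrange $n$ independent copies of $\boldsymbol X$ as the rows of a matrix, and let $\pi_j\in\mathfrak S_n$ be the ranking of column $j$. The law of $(\pi_1,\dots,\pi_d)$ is a finite vector $v(\mathbf P)$ with positive entries. It does not depend on $f$. A *rank statistic* is a function of $(\pi_1,\dots,\pi_d)$, and its mean is a linear functional of $v(\mathbf P)$. For example,
$$\tau_{jk}:=\mathbb E\,\mathrm{sign}\{(x_{1j}-x_{2j})(x_{1k}-x_{2k})\}=\tfrac2\pi\arcsin R_{jk}.\tag{2.1}$$

**Lemma 2.2.** *Let $\mathcal H$ be a graph and let $0<\delta<1$. Let $V$ be the linear span of the vectors $v(\mathbf P)$, with $\mathbf P\in\mathcal S_d(\delta)$ supported on $\mathcal H$. Then $V$ contains the rank law of every nondegenerate Gaussian vector whose graph is contained in $\mathcal H$. It also contains the rank law of every limit in distribution of such vectors, provided the limit has positive variances.*

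*Proof.* The matrices $\mathbf P$ supported on $\mathcal H$ with $\mathbf I-\mathbf P\succ0$ form a convex, relatively open set. The map $v$ is real analytic there, since its entries are Gaussian integrals over fixed cones. A linear functional of $v$ that vanishes near $\mathbf P=\mathbf 0$ therefore vanishes on the whole set. This gives the first claim. A limit with positive variances has no ties within a column almost surely, so the rank laws converge. The space $V$ is finite dimensional, hence closed. □

## 3 Models and Concepts

### 3.1 Models

A *population* is a probability distribution $\Pi$ on partial correlation matrices. The matrices $\mathbf P^1,\dots,\mathbf P^T$ are drawn independently from $\Pi$. Subject $t$ supplies $n$ independent nonparanormal observations with matrix $\mathbf P^t$ and margins $f^t$. As in Han et al. (2013), the margins are unknown and unrestricted, and may differ between subjects. The rankings of different subjects are then independent with the common law
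$$v(\Pi):=\int v(\mathbf P)\,d\Pi(\mathbf P).$$

### 3.2 Sparse Median Graphs

The *prevalence* of a pair is $\zeta_{jk}:=\Pi(P_{jk}\ne0)$. The sparse median graph $\mathcal G_s^*$ minimizes the expected Hamming distance to a subject's graph among graphs with $s$ edges. It consists of the $s$ most prevalent pairs (Han et al., 2013, Proposition 3.3). The following definition describes the most favorable case for estimating it.

**Definition 3.1.** Let $\kappa>0$ and $0\le\eta<1$. A population is *$(\kappa,\eta)$-unanimous* for a graph $\mathcal G$ if $|P_{jk}|\ge\kappa$ almost surely on every edge of $\mathcal G$, and $\zeta_{jk}\le\eta$ on every other pair.

If such a $\mathcal G$ has $s$ edges, it is the unique sparse median graph $\mathcal G_s^*$.

## 4 Methods

The estimator approximates the squared entries of $\mathbf R^{-1}$ by polynomials in $\boldsymbol\tau=[\tau_{jk}]$ and estimates these polynomials without bias. The approximation follows the interpolation method of Barvinok (2016). Unbiased polynomial estimates were used for populations of binomial parameters by Tian et al. (2017).

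For complex $z$, let
$$\mathbf A(z):=(1-z)\mathbf I+\sin(z\pi\boldsymbol\tau/2),$$
with the sine applied entrywise. Then $\mathbf A(0)=\mathbf I$ and $\mathbf A(1)=\mathbf R$. Let $\mathcal D$ be the set of complex numbers at distance less than $1/(12M^2)$ from $[0,1]$. By the Riemann mapping theorem, there are $b>1$ and a conformal map $\varphi$ from $\{|w|<b\}$ onto $\mathcal D$ with $\varphi(0)=0$ and $\varphi(1)=1$. Expand at $w=0$:
$$\big([\mathbf A(\varphi(w))^{-1}]_{jk}\big)^2=\sum_{i\ge0}c_{jk,i}(\boldsymbol\tau)\,w^i.\tag{4.1}$$
The coefficient of $z^i$ in $\mathbf A(z)$ has degree at most $i$ in $\boldsymbol\tau$. Hence $c_{jk,i}$ is a polynomial of degree at most $i$. Put $J=\lfloor n/2\rfloor$ and $g_{jk}:=\mathrm{Re}\sum_{i\le J}c_{jk,i}$.

In the first step, a rank statistic $\widehat g^{\,t}_{jk}$ is computed for each subject. In every monomial of $g_{jk}$, the $i$th factor is replaced by the sign product (2.1) of observations $2i-1$ and $2i$. Given $\mathbf P^t$, this statistic has mean $g_{jk}(\boldsymbol\tau^t)$. In the second step, $\widehat{\mathcal G}_s^*$ is formed from the $s$ pairs with the largest values of $\sum_t\widehat g^{\,t}_{jk}$.

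## 5 Theoretical Properties

### 5.1 Non-identifiability

The first lemma shows that any dependence structure can be routed through the differences of nearly identical variables. Ranks do not register these differences in the limit.

**Lemma 5.1.** *Let $\boldsymbol W\in\mathbb R^q$ be a nondegenerate Gaussian vector, let $\ell\ge2$, and let $N=q^2$. Let $\xi_1,\dots,\xi_N$ be standard normal, independent of each other and of $\boldsymbol W$. Let $\boldsymbol W^+$ consist of $\boldsymbol W$ followed by $\ell$ identical copies of each $\xi_a$. Then $\boldsymbol W^+$ is a limit in distribution of nondegenerate Gaussian vectors whose graphs lie in one fixed graph $\mathcal H$. In $\mathcal H$, the first $q$ nodes are pairwise nonadjacent and have degree two, and every other node has degree at most eight.*

*Proof.* Let $\boldsymbol\Omega$ be the concentration matrix of $\boldsymbol W$. In the variables $w_i$ and $u_{ij}$, for $i,j\in[q]$, define
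$$Q_\lambda(w,u)=\sum_{i,j}\Omega_{ij}u_{ij}u_{ji}+\lambda\sum_i\Big\{(w_i-u_{ii})^2+\sum_{j<q}(u_{ij}-u_{i,j+1})^2\Big\}.$$
The second term vanishes exactly on the subspace $\{u_{ij}=w_i\text{ for all }i,j\}$. On that subspace the first term equals $w^T\boldsymbol\Omega w$. Block inversion along the subspace and its orthogonal complement shows that $Q_\lambda$ is positive definite for large $\lambda$. It also shows that if $(\boldsymbol W_\lambda,\boldsymbol U)$ has density proportional to $e^{-Q_\lambda/2}$, then $\boldsymbol W_\lambda\to\boldsymbol W$ in distribution as $\lambda\to\infty$. In the graph of $Q_\lambda$, the only neighbor of $w_i$ is $u_{ii}$, and each $u_{ij}$ has at most three neighbors.

Index the coordinates of $\boldsymbol U$ by $a\in[N]$. With further independent standard normal variables $\xi_a$ and $\xi_{ai}$, replace $U_a$ by the $\ell$ variables
$$V_{a1}=\xi_a+\epsilon U_a,\qquad V_{a2}=\xi_a,\qquad V_{a,i+1}=V_{ai}+\epsilon\,\xi_{ai}\quad(2\le i<\ell).$$
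The vector $(\boldsymbol W_\lambda,\boldsymbol V)$ is nondegenerate, with quadratic form
$$Q_\lambda\big(w,\{(v_{a1}-v_{a2})/\epsilon\}_a\big)+\sum_a v_{a2}^2+\epsilon^{-2}\sum_a\sum_{2\le i<\ell}(v_{a,i+1}-v_{ai})^2.$$
Each $w_i$ now has two neighbors. The nodes $v_{a1}$ and $v_{a2}$ are adjacent to each other and to at most six nodes coming from the neighbors of $u_a$. The node $v_{a2}$ may also be adjacent to $v_{a3}$. The remaining nodes have degree at most two. Let $\epsilon\to0$ and then $\lambda\to\infty$. □

**Theorem 5.2** (Non-identifiability). *For all $n\ge2$, $r\ge2$ and $\delta\in(0,1)$ there are $d_0$ and $\kappa_0>0$ with the following property. Let $d\ge d_0$. For every symmetric $r\times r$ matrix $\mathbf K$ with zero diagonal and $\|\mathbf K\|_{\max}\le\kappa_0$, there is a finitely supported population $\Pi_{\mathbf K}$ on $\mathcal S_d(\delta)$ such that:*

1. *every subject has $\mathbf P_{[r][r]}=\mathbf K$;*
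2. *in every subject, each node of $[r]$ has at most two neighbors outside $[r]$, and each node outside $[r]$ has degree at most eight;*
3. *each pair not contained in $[r]$ has prevalence at most $8/(d-r-1)$, and its partial correlation is either zero or at least $\kappa_0$ in absolute value;*
4. *the rank law $v(\Pi_{\mathbf K})$ does not depend on $\mathbf K$.*

*Proof.* Call $[r]$ the *core* and the other nodes *auxiliary*.

*Step 1: rank laws as polynomials.* Let $L=n!$, and introduce one variable $y_\sigma$ for each $\sigma\in\mathfrak S_n$. For a model $\mathbf P$ with $D$ auxiliary nodes, define
$$\Phi(\mathbf P):=\Big(\mathbb E\Big[I\{(\pi_1,\dots,\pi_r)=\boldsymbol\sigma\}\prod_{j>r}y_{\pi_j}\Big]\Big)_{\boldsymbol\sigma\in\mathfrak S_n^r}\in\mathbb R[y]^{L^r}.$$
This vector is homogeneous of degree $D$ and is a linear image of $v(\mathbf P)$. It records the joint law of the core rankings and the multiset of auxiliary rankings. It therefore determines the rank law after a uniformly random relabeling of the auxiliary nodes.

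For a block consisting only of auxiliary nodes, define the polynomial $\mathbb E\prod_jy_{\pi_j}$ in the same way. Adjoining an independent block multiplies $\Phi$ by its polynomial. A block of $\ell$ identical variables has polynomial $p_\ell/L$, where $p_\ell:=\sum_\sigma y_\sigma^\ell$.

*Step 2: an algebra of blocks.* Consider blocks with at most $L+1$ nodes, with graph contained in a path, and with $\|\mathbf P\|_2\le\delta/2$. Choose finitely many of them whose polynomials $B_1,\dots,B_u$ span the polynomials of all such blocks. Let $\mathfrak B=\mathbb R[B_1,\dots,B_u]$. By Hilbert's basis theorem this graded ring is Noetherian. Identical variables are a limit of Gaussian Markov chains, so Lemma 2.2 gives $p_1,\dots,p_{L+1}\in\mathfrak B$.

Fix $N\ge1$. The polynomials $p_2^N,\dots,p_{L+1}^N$ have no common complex zero other than $y=0$. Indeed, suppose a common zero has distinct nonzero values $z_1,\dots,z_h$, with multiplicities $\nu_i$. Then $\sum_i\nu_iz_i^\ell=0$ for $\ell=2,\dots,h+1$, which contradicts the nonsingularity of the Vandermonde matrix.

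By the Nullstellensatz, the ideal generated by these polynomials contains every monomial of sufficiently high degree. Induction on the degree then shows that $\mathbb R[y]$ is a finitely generated module over the Noetherian ring $\mathfrak C_N:=\mathbb R[p_2^N,\dots,p_{L+1}^N]$. Since $\mathfrak C_N\subset\mathfrak B\subset\mathbb R[y]$, there are two consequences.

- **(A)** $\mathbb R[y]$ is a finitely generated $\mathfrak B$-module. Hence every $\mathfrak B$-submodule of $\mathbb R[y]^{L^r}$ is finitely generated.
- **(B)** $\mathfrak B$ is generated as a $\mathfrak C_N$-module by finitely many homogeneous elements, of degree at most $D_N$, say. Hence every homogeneous element of $\mathfrak B$ of degree greater than $D_N$ lies in $\sum_{\ell=2}^{L+1}p_\ell^N\mathfrak B$.

*Step 3: models without core edges.* Call $\mathbf P$ *admissible* if $\|\mathbf P\|_2\le\delta/2$, $\mathbf P_{[r][r]}=\mathbf 0$, and its graph satisfies property 2. Any number of auxiliary nodes is allowed. Let $\mathfrak M$ be the $\mathfrak B$-module generated by $\Phi(\mathbf P)$ for all admissible $\mathbf P$. By (A), it is generated by finitely many of these vectors, $\Phi(\mathbf P_1),\dots,\Phi(\mathbf P_h)$.

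Let $q$ be the largest number of nodes among the $\mathbf P_j$, and set $N=q^2$. Write $\mathbf P_j(\mathbf K)$ for $\mathbf P_j$ with its core block replaced by $\mathbf K$, where $\|\mathbf K\|_2\le\delta/2$. Apply Lemma 5.1 to the Gaussian vector with matrix $\mathbf P_j(\mathbf K)$. The resulting graph $\mathcal H$ has no core edge and satisfies property 2. Lemma 2.2, with $\delta/2$ in place of $\delta$, therefore gives
$$p_\ell^N\,\Phi(\mathbf P_j(\mathbf K))\in\mathfrak M,\qquad 2\le\ell\le L+1.$$
If $\mathbf P_j$ has fewer than $q$ nodes, the lemmas give a smaller power of $p_\ell$, which suffices. By (B),
$$B\cdot\Phi(\mathbf P_j(\mathbf K))\in\mathfrak M\quad\text{for every homogeneous }B\in\mathfrak B\text{ of degree greater than }D_N.\tag{5.1}$$

*Step 4: positive weights.* Let $D=q+D_N+1$. A *type* is an index $j$ together with a monomial in $B_1,\dots,B_u$, such that the monomial times $\Phi(\mathbf P_j)$ has degree $D$. Given $\mathbf K$, a type describes a subject with $D$ auxiliary nodes: the model $\mathbf P_j(\mathbf K)$ together with the independent blocks named by the monomial. This subject lies in $\mathcal S_{r+D}(\delta)$ and has properties 1 and 2.

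There are finitely many types. Let $A_{\mathbf K}$ send a vector of weights on the types to the corresponding weighted sum of their vectors $\Phi$. By (5.1), $A_{\mathbf K}$ takes values in $\mathfrak M_D$, the degree $D$ part of $\mathfrak M$. The map $A_{\mathbf 0}$ is onto $\mathfrak M_D$, because the $\Phi(\mathbf P_j)$ generate $\mathfrak M$. By continuity, $A_{\mathbf K}$ is onto for small $\mathbf K$ and has a right inverse $A_{\mathbf K}^+$ that is continuous in $\mathbf K$.

Let $w_0$ be the uniform weights, and put
$$w_{\mathbf K}:=w_0+A_{\mathbf K}^+(A_{\mathbf 0}-A_{\mathbf K})w_0.$$
Then $A_{\mathbf K}w_{\mathbf K}=A_{\mathbf 0}w_0$, and $w_{\mathbf K}$ is positive for small $\mathbf K$. Setting every $y_\sigma=1$ and summing the coordinates shows that its entries add up to one.

Let $d_0=r+D$. For $d\ge d_0$, define $\Pi_{\mathbf K}$ by drawing a type from $w_{\mathbf K}$, adjoining $d-d_0$ isolated nodes, and relabeling all auxiliary nodes uniformly at random. Property 4 follows from Step 1. The prevalence bound follows from the relabeling and the degree bounds. Only finitely many nonzero partial correlations occur outside the core block, and they do not depend on $\mathbf K$ or $d$. Decreasing $\kappa_0$ completes property 3. □

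**Remark 5.3.** The nearly singular vectors of Lemma 5.1 serve only to identify a linear span. The subjects of $\Pi_{\mathbf K}$ can be as close to independence as desired. The failure is caused by the unknown margins. With known margins these populations are finite Gaussian mixtures, and the law of one observation determines $\mathbf K$ (Yakowitz and Spragins, 1968).

### 5.2 Reduction to Ranks

The next lemma extends lower bounds for rank procedures to arbitrary procedures. Ramsey's theorem was used in this way for decision trees by Moran et al. (1985).

**Lemma 5.4.** *Fix $n,d,T$, and finitely many laws for the array of latent observations, each without ties inside a column almost surely. Let $\psi$ map the observed array measurably to a probability vector on a finite set of decisions. For every $\epsilon>0$ there are such a rule $\bar\psi$ that depends only on the within-subject rankings, and random smooth margins independent of the latent array, with*
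$$\|\mathbb E\psi-\mathbb E\bar\psi\|_\infty\le\epsilon$$
*under each of the given laws.*

*Proof.* For an array $\mathbf m$ of $ndT$ distinct positive integers, put $\Psi(\mathbf m)=\mathbb E\psi(\mathbf m+\mathbf U)$. Here $\mathbf U$ has independent entries, uniform on $[0,1/2]$. Color each set of $ndT$ integers by the values of $\Psi$ at all its arrangements, rounded to precision $\epsilon$. By Ramsey's theorem there is an infinite set $I$ of integers on which $\Psi$ depends, up to $\epsilon$, only on the relative order of the entries.

Choose disjoint compact intervals $J_1<\dots<J_h$ with the following property. Under each law, with probability at least $1-\epsilon$, every latent entry lies in one of the intervals, and the entries of any one column lie in different intervals.

For each of the $dT$ columns $c$, choose $m_{c1}<\dots<m_{ch}$ in $I$, all smaller than the integers of the next column. Transform column $c$ by
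$$x\mapsto m_{ci}+U_{ci}+\gamma x,\qquad x\in J_i,$$
where the $U_{ci}$ are independent and uniform on $[0,1/2]$. For small $\gamma>0$ this extends to a smooth increasing diffeomorphism of $\mathbb R$. Its inverse is the margin of that column.

Given a latent array in the above event, the observed array is within $O(\gamma)$ in total variation of $\mathbf m+\mathbf U$. The relative order of the entries of $\mathbf m$ is determined by the within-column rankings. Let $\bar\psi$ be $\Psi$ evaluated at a fixed array from $I$ with that order. Taking $\gamma$ small and rescaling $\epsilon$ finishes the proof. □

### 5.3 Consistency

**Theorem 5.5** (Consistency). *There is a constant $C$, depending only on $\delta$, such that the following holds for all $d$ and all $\kappa\in(0,1)$. Let $\Pi$ be a population on $\mathcal S_d(\delta)$ that is $(\kappa,\kappa^2/(4M^2))$-unanimous for a graph with $s$ edges. If $n\ge C\log(2/\kappa)$, then $\mathbb P(\widehat{\mathcal G}_s^*=\mathcal G_s^*)\to1$ as $T\to\infty$, whatever the margins.*

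*Proof.* By (2.1), $\boldsymbol\tau$ is a convex combination of entrywise powers of $\mathbf R$. By Schur's product theorem, it is a correlation matrix and all its entrywise powers have norm at most $M$.

For $z\in[0,1]$ and $|x|\le1$, the series
$$\sin(z\arcsin x)=zx+\sum_{i\ge1}\frac{z\prod_{l=1}^i\{(2l-1)^2-z^2\}}{(2i+1)!}\,x^{2i+1}$$
has nonnegative coefficients. Hence $\mathbf A(z)\succeq(1-z)\mathbf I+z\mathbf R\succeq\mathbf I/M$ on $[0,1]$. On $\mathcal D$,
$$\|\mathbf A'(z)\|_2\le1+\tfrac\pi2M\cosh(\pi|z|/2)\le6M.$$
It follows that $\mathbf A(z)$ is invertible on $\mathcal D$, with $\|\mathbf A(z)^{-1}\|_2\le2M$. Cauchy's estimate applied to (4.1) gives
$$\big|g_{jk}(\boldsymbol\tau)-[\mathbf R^{-1}]_{jk}^2\big|\le\frac{4M^2b^{-J}}{b-1}\le\frac{\kappa^2}4,$$
where the last inequality holds if $C$ is large enough.

The diagonal of $\mathbf R^{-1}$ is at least one, so $|[\mathbf R^{-1}]_{jk}|\ge|P_{jk}|$. This entry is at most $M$ in absolute value, and it vanishes when $P_{jk}=0$. Thus $\mathbb E\widehat g^{\,t}_{jk}$ is at least $3\kappa^2/4$ on the median edges and at most $\kappa^2/2$ elsewhere. The law of large numbers completes the proof. □

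### 5.4 Rates for a Shared Graph

In Theorem 5.2 the subjects differ in their rare edges and the dimension is large. This subsection shows that a loss remains for a fixed graph, even a triangle. Two lemmas on orthant probabilities are needed.

Let the latent covariance matrix be a positive definite rational function of a parameter in an open connected set $\mathcal A$. Let $\mathcal N\subset\mathcal A$ be the image of an open connected set under a polynomial map. Functions and differential forms "on $\mathcal N$" are pulled back by this map.

For a pattern $\boldsymbol\sigma\in\mathfrak S_n^d$, let $\boldsymbol Y$ list the $d(n-1)$ differences between latent entries that are consecutive under $\boldsymbol\sigma$. This is a nondegenerate Gaussian vector, and the pattern has probability $\mathbb P(\boldsymbol Y>0)$. For an index set $S$, define
$$F_S:=\mathbb P(Y_i>0\text{ for all }i\notin S\mid\boldsymbol Y_S=0),\qquad\theta_{ij\cdot S}:=\arcsin\mathrm{corr}(Y_i,Y_j\mid\boldsymbol Y_S).$$
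Call $F_S$ an *orthant function of level* $|S|$, and call $\theta_{ij\cdot S}$ an *angle of size* $|S|+2$. All patterns $\boldsymbol\sigma$ are included. Plackett's (1954) identity, applied to the conditional law, states that
$$dF_S=\frac1{2\pi}\sum_{i<j,\ i,j\notin S}F_{S\cup\{i,j\}}\,d\theta_{ij\cdot S}.\tag{5.2}$$

The next lemma is a form of the linear independence of iterated integrals (Chen, 1977). Its proof follows the argument of Deneufchâtel et al. (2011).

**Lemma 5.6.** *Let $\theta_1,\dots,\theta_u$ be angles whose differentials on $\mathcal N$ are linearly independent over $\mathbb R$. Let $H_1,\dots,H_u$ be real linear combinations of orthant functions. If $\sum_aH_a\,d\theta_a=0$ on $\mathcal N$, then every $H_a$ vanishes on $\mathcal N$.*

*Proof.* Work on $\mathcal N$. Let $\mathbb F$ be the field of algebraic functions generated over $\mathbb C$ by the coordinates and by $e^{i\theta}$ for all angles $\theta$. It is closed under partial differentiation. Let $\Lambda$ be the complex span of the forms $d\theta=-i\,d\log e^{i\theta}$.

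If $g\in\mathbb F$ and $dg\in\Lambda$, then $g$ is constant. To see this, restrict to a generic line and pass to the compact Riemann surface of the restricted functions. A nonconstant $g$ has a pole there, at which $dg$ has a pole of order at least two. Logarithmic differentials have only simple poles.

Choose a real basis $E_1,E_2,\dots$ of the span of all orthant functions on $\mathcal N$, starting from the highest level and extending downward. By (5.2), $dE_j=\sum_{l<j}E_l\,\omega_{jl}$ with $\omega_{jl}\in\Lambda$. We claim that this basis is linearly independent over $\mathbb F$.

If not, take the smallest $h$ with $E_h=\sum_{j<h}g_jE_j$ and $g_j\in\mathbb F$. Differentiating and comparing coefficients gives
$$dg_l=\omega_{hl}-\sum_{l<j<h}g_j\,\omega_{jl},\qquad l<h.$$
By downward induction on $l$, each $dg_l$ lies in $\Lambda$, so each $g_l$ is constant. Taking real parts contradicts the choice of a basis. This proves the claim.

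Now write $H_a=\sum_jc_{aj}E_j$ with real $c_{aj}$. The claim gives $\sum_ac_{aj}\,d\theta_a=0$ for each $j$. Hence every $c_{aj}$ is zero. □

**Lemma 5.7.** *Suppose that every real linear combination of angles of size at most $2(m-1)$ that is constant on $\mathcal N$ is constant on $\mathcal A$. If the mean of a rank statistic vanishes on $\mathcal N$, then all its partial derivatives in $\mathcal A$ of order at most $m-1$ vanish on $\mathcal N$.*

*Proof.* Choose angles $\theta_a$ of size at most $2(m-1)$ whose differentials on $\mathcal A$ form a real basis for the span of all such differentials. By hypothesis, these differentials remain independent on $\mathcal N$.

Let $H$ be a combination of orthant functions of level $2i$ that vanishes on $\mathcal N$. We show by downward induction on $i\le m-1$ that its derivatives of order at most $m-1-i$ vanish on $\mathcal N$. The case $i=m-1$ is trivial. For $i<m-1$, (5.2) gives $dH=\sum_aH_a\,d\theta_a$ on $\mathcal A$, where each $H_a$ is a combination of level $2i+2$. By Lemma 5.6, each $H_a$ vanishes on $\mathcal N$. By induction, so do its derivatives of order at most $m-2-i$, and the assertion for $H$ follows. The case $i=0$ is the lemma. □

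Fix $\delta$, a graph $\mathcal G$, and an edge $e=\{1,2\}$ of $\mathcal G$. Let $k$ be the largest number of internally disjoint paths joining 1 and 2 in $\mathcal G-e$. Thus $k=0$ exactly when $e$ is a bridge. Among populations on $\mathcal S_d(\delta)$ in which every subject's graph is contained in $\mathcal G$, consider testing
$$H_0:\ P_{12}=0\text{ in every subject}\qquad\text{against}\qquad H_1:\ P_{12}\ge\kappa\text{ in every subject}.$$
Let $T^*(\kappa)$ be the smallest $T$ for which some test has worst-case error probabilities summing to at most $1/2$. The worst case is over populations and margins.

**Theorem 5.8** (Rates). *The following statements hold for all sufficiently small $\kappa$. The constants may depend on $\mathcal G$ and $\delta$, and in parts 1–3 also on $n$.*

1. *Let $n\ge k+2$ be fixed. If $k=0$, or if the margins are restricted to be affine, then $T^*(\kappa)\asymp\kappa^{-2}$.*
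2. *If $k\ge1$, then for every fixed $n$, $T^*(\kappa)\ge c\,\kappa^{-2m}$, where $m=\max\{2,\lceil k/2\rceil\}$.*
3. *If $e$ lies in a clique of $\mathcal G$ with $n+2$ nodes, then $T^*(\kappa)=\infty$.*
4. *If $n\ge C\log(1/\kappa)/\log\log(1/\kappa)$, then $T^*(\kappa)\le C\kappa^{-2}$.*

*Proof. Parts 1 and 4.* By Menger's theorem, a set $S$ of $k$ nodes separates 1 from 2 in $\mathcal G-e$. Marginalizing to $\{1,2\}\cup S$ leaves the $(1,2)$ entry of the concentration matrix unchanged and does not increase its diagonal. So the partial correlation $\rho_{12\cdot S}$ is zero under $H_0$ and at least $\kappa$ under $H_1$.

Use $k+2$ observations to regress columns 1 and 2 on an intercept and the columns in $S$. With affine margins, the sign of the inner product of the two residual vectors has mean $(2/\pi)\arcsin\rho_{12\cdot S}$. For $k=0$ this is the rank statistic (2.1). Averaging over subjects gives the upper bound in part 1. For the lower bound, compare $\mathbf P=\mathbf 0$ with the single edge $P_{12}=\kappa$. Their Kullback–Leibler divergence is $O(\kappa^2)$ per subject.

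For part 4, consider the minor of $\mathbf R$ with rows $(1,S)$ and columns $(2,S)$. It is zero under $H_0$ and at least $c\kappa$ under $H_1$. As a power series in $\boldsymbol\tau$, its coefficients of degree $i$ have absolute sum at most $(k+1)!\{(k+1)\pi/2\}^i/i!$. Truncation at a degree of order $\log(1/\kappa)/\log\log(1/\kappa)$ leaves an error of at most $c\kappa/4$. The unbiased estimate of the truncated series, formed as in Section 4, is bounded by a constant. Averaging it proves part 4.

*Part 2, reduction.* Nodes that are not mentioned below are taken to be isolated and can be ignored. We construct a family of null matrices $\mathbf P(x)\in\mathcal S_d(\delta/2)$, with alternatives $\mathbf P(x,\kappa)=\mathbf P(x)+O(\kappa)$ satisfying $P_{12}=\kappa$, such that for each $x$
$$\mathrm{dist}\big(v(\mathbf P(x,\kappa)),V_0\big)=O(\kappa^m),\qquad V_0:=\mathrm{span}_x\,v(\mathbf P(x)).\tag{5.3}$$

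This suffices for the following reason. Choose $x_1,\dots,x_h$ whose rank laws form a basis of $V_0$, and let $\Pi_1$ be uniform on the $\mathbf P(x_i,\kappa)$. Then
$$v(\Pi_1)=\sum_ia_i\,v(\mathbf P(x_i))+O(\kappa^m),\qquad a_i=1/h+O(\kappa),\qquad\sum_ia_i=1+O(\kappa^m).$$
Normalizing the $a_i$ gives a null population $\Pi_0$ with $v(\Pi_1)-v(\Pi_0)=O(\kappa^m)$. All pattern probabilities are bounded away from zero, so the rankings of $T$ subjects have divergence $O(T\kappa^{2m})$. Pinsker's inequality and Lemma 5.4 give the bound.

By duality, (5.3) holds if every rank statistic with mean zero at all $\mathbf P(x)$ has mean $O(\kappa^m)$ at each $\mathbf P(x,\kappa)$. In both cases below, $x$ ranges over an open part of $\mathcal N$. By analyticity, such a mean then vanishes on all of $\mathcal N$. It remains to verify the hypothesis of Lemma 5.7.

*Part 2, the case $m=2$.* Take one path from 1 to 2 in $\mathcal G-e$. Let $\mathcal A$ be the set of positive definite correlation matrices on its nodes. Let $\mathcal N$ be the Markov chains along the path, parametrized by their successive correlations. The alternative $\mathbf P(x,\kappa)$ is obtained by setting the $(1,2)$ entry to $\kappa$.

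The nonconstant angles of size two are among $\pm\arcsin R_{uv}$ and $\pm\arcsin(R_{uv}/2)$. On $\mathcal N$, the $R_{uv}$ are distinct squarefree monomials. Suppose that
$$\sum_{u<v}\{a_{uv}\arcsin R_{uv}+b_{uv}\arcsin(R_{uv}/2)\}$$
is constant on $\mathcal N$. The Taylor coefficients of $R_{uv}$ and $R_{uv}^3$ give $a_{uv}+b_{uv}/2=0$ and $a_{uv}+b_{uv}/8=0$. All coefficients therefore vanish, as required.

*Part 2, the case $m=\lceil k/2\rceil$.* Take $k$ internally disjoint paths, and let $\boldsymbol Z_j$ collect the interior variables of path $j$. Fix a positive definite matrix $\mathbf C_j$ whose inverse is tridiagonal, close to the identity, and has nonzero entries next to the diagonal. Let $\boldsymbol a_j$ and $\boldsymbol b_j$ be the first and last coordinate vectors. Then $g_j:=\boldsymbol a_j^T\mathbf C_j\boldsymbol b_j\ne0$.

Let $(X_1,X_2)$ have concentration matrix with unit diagonal and off-diagonal entry $\omega\in(-1,1)$. Let
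$$\boldsymbol Z_j=\mathbf C_j(\alpha_jX_1\boldsymbol a_j+\beta_jX_2\boldsymbol b_j)+\boldsymbol\xi_j,$$
with independent noise $\boldsymbol\xi_j\sim N(\boldsymbol 0,\mathbf C_j)$. The joint graph lies in the union of the paths and $e$, and the joint concentration matrix has
$$\Omega_{12}=\omega+\sum_jg_j\alpha_j\beta_j.$$
Let $\mathcal A=(-1,1)\times\mathbb R^{2k}$. Let $\mathcal N=\{\Omega_{12}=0\}$, parametrized by the star-shaped set $\{|\sum_jg_j\alpha_j\beta_j|<1\}$. The null matrices $\mathbf P(x)$ correspond to small $(\alpha,\beta)$. The alternatives are obtained by changing $\omega$, which does not affect $\Omega_{11}$ or $\Omega_{22}$.

Let $\Theta$ be a constant plus a combination of angles of size at most $2(m-1)\le k-1$, and suppose that $\Theta=0$ on $\mathcal N$. We first show that for each $j$, with all other parameters fixed at arbitrary values,
$$\Theta\big|_{(\alpha_j,\beta_j)=(t,0)}\to0\qquad\text{as }t\to\infty.\tag{5.4}$$
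For a suitable constant $c$, the point with $(\alpha_j,\beta_j)=(t,c/t)$ lies in $\mathcal N$, so $\Theta$ vanishes there. Let $\boldsymbol\Sigma'_t$ be the covariance at this point, and let $\boldsymbol\Sigma_t$ be the covariance at $(t,0)$. Subtracting $tX_1\mathbf C_j\boldsymbol a_j$ from $\boldsymbol Z_j$ turns them into the covariances at $(0,c/t)$ and $(0,0)$. Hence
$$(1-o(1))\boldsymbol\Sigma_t\preceq\boldsymbol\Sigma'_t\preceq(1+o(1))\boldsymbol\Sigma_t.$$
These inequalities pass to the covariance of $\boldsymbol Y$ and to its Schur complements. So each angle differs by $o(1)$ between the two points, which proves (5.4).

An angle of size less than $k$ involves no interior variable of at least one path $j$. It therefore does not depend on $(\alpha_j,\beta_j)$. For $A\subset[k]$, let $\Theta_A$ denote $\Theta$ with $(\alpha_j,\beta_j)$ replaced by $(t_j,0)$ for every $j\in A$. It follows that
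$$\sum_{A\subset[k]}(-1)^{|A|}\Theta_A=0.$$
Let $t_1\to\infty$, then $t_2\to\infty$, and so on. By (5.4), only the term $A=\emptyset$ remains. Hence $\Theta=0$ on $\mathcal A$, as required.

*Part 3.* Restrict to the clique, and write its variables as $(X_1,X_2,\boldsymbol Z)$ with $\boldsymbol Z\in\mathbb R^n$. Let $\psi$ be a rank statistic with mean zero at every null matrix in $\mathcal S_{n+2}(\delta/2)$. We show that it has mean zero under every nondegenerate Gaussian law. The distance in (5.3) is then zero, so the reduction above gives $v(\Pi_0)=v(\Pi_1)$, and Lemma 5.4 finishes the proof.

First consider a Gaussian vector with positive variances such that $\boldsymbol w^T\boldsymbol Z=0$ for a unit vector $\boldsymbol w$. Perturb it slightly so that it is nondegenerate on $\mathbb R^2\times\boldsymbol w^\perp$. Write the correlation of the residuals of $X_1$ and $X_2$ given $\boldsymbol Z$ as a product $ab$, with $|a|,|b|<1$. Choose a jointly Gaussian $U$, independent of $\boldsymbol Z$, whose correlations with the two residuals are $a$ and $b$. Then $(X_1,X_2,\boldsymbol Z+\epsilon U\boldsymbol w)$ is nondegenerate and has $P_{12}=0$. By Lemma 2.2, $\psi$ has mean zero at the original vector. In particular, it has mean zero at every covariance of rank at most $n-1$ with positive diagonal.

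Rankings are unchanged by centering. So $\psi$ may be viewed as a function of an $(n-1)\times(n+2)$ matrix of orthonormal contrasts, whose rows are independent copies of the latent vector. Let $\bar\psi(\mathbf B)$ be the average of $\psi(\mathbf O\mathbf B)$ over orthogonal matrices $\mathbf O$. It has the same mean as $\psi$ and is continuous on matrices with nonzero columns.

For such a matrix $\mathbf B$ and any $\boldsymbol\Gamma\succ0$, the covariance $\mathbf B^T\boldsymbol\Gamma\mathbf B$ gives $\mathbb E\bar\psi(\mathbf W^{1/2}\mathbf B)=0$. Here $\mathbf W$ is Wishart of dimension $n-1$, with $n-1$ degrees of freedom and scale $\boldsymbol\Gamma$. This exponential family is complete, so $\bar\psi(\mathbf W^{1/2}\mathbf B)=0$ for almost every $\mathbf W$. Continuity at $\mathbf W=\mathbf I$ gives $\bar\psi(\mathbf B)=0$. Hence $\psi$ always has mean zero. □

## 6 Applications

### 6.1 Estimation and Comparison of Median Graphs

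Two graphs with $s$ edges are at Hamming distance at most $2s$. The next result shows that the minimax risk can be arbitrarily close to this value.

**Corollary 6.1.** *Fix $n$, $s\ge1$, $\delta\in(0,1)$ and $\epsilon>0$. There are $d_1$ and $\kappa_1>0$ such that the following holds for all $d\ge d_1$, $0<\kappa\le\kappa_1$ and $T\ge1$. Let $\mathcal U$ be the class of populations on $\mathcal S_d(\delta)$ that are $(\kappa,16/d)$-unanimous for a graph with $s$ edges and whose subjects have maximum degree at most eight.*

1. *Every estimator $\widehat{\mathcal G}$ with $s$ edges satisfies*
$$\sup_{\Pi\in\mathcal U}\ \sup_{f^1,\dots,f^T}\ \mathbb E\|\widehat{\mathcal G}-\mathcal G_s^*\|_H\ge(2-\epsilon)s.$$
2. *Consider a test that two groups of subjects come from the same population in $\mathcal U$, with level $\alpha$ for all margins. Its worst-case power against populations in $\mathcal U$ with disjoint median graphs is at most $\alpha$.*

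*Proof.* Choose $r\ge4s$ with $s/\binom r2\le\epsilon/4$. Apply Theorem 5.2 with $\mathbf K$ equal to $\kappa$ times the adjacency matrix of a matching with $s$ edges on $[r]$. For large $d$, these populations lie in $\mathcal U$ and share one rank law.

Draw the matching uniformly at random. The output of a rank-based estimator is then independent of it. So the output shares at most $s^2/\binom r2$ edges with the matching on average, and the average risk is at least $(2-\epsilon/2)s$. Lemma 5.4 gives the first claim. For the second claim, use two disjoint matchings and the same lemma. □

Let $n^*(\kappa)$ be the smallest $n$ for which the rank law determines the median graph of every population allowed in Theorem 5.5, in every dimension and for every given $s$. Theorems 5.2 and 5.5 together give
$$n^*(\kappa)\to\infty\quad\text{as }\kappa\to0,\qquad n^*(\kappa)\le C\log(2/\kappa).$$

### 6.2 Partial Rank Correlation

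Kendall's tau has mean zero under independence, and its mean responds linearly to a small correlation. No rank statistic has both properties for a partial correlation.

**Corollary 6.2.** *Let $d=3$ and let $n$ be arbitrary. Suppose that a rank statistic has the same mean under every nonparanormal law with $X_1\perp X_2\mid X_3$. Then the gradient of its mean vanishes at every such law. In particular, a rank test with exact size $\alpha$ throughout this null has power $\alpha+O(P_{12}^2)$ near each null law.*

*Proof.* Subtract the common mean. Then apply Lemma 5.7 to the path $1-3-2$, using the case $m=2$ in the proof of Theorem 5.8. □

## 7 Discussion

Unknown margins cost little for one long series. For many short series, they can erase weak conditional dependence completely. No fixed scan length permits recovery of all sparse median graphs, even when the median edges are unanimous and the subjects are sparse and well conditioned. The remedy is mild: for unanimous edges, a scan length logarithmic in the inverse edge strength restores consistency, regardless of the dimension.

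The results have limits. The impossibility concerns weak edges, since Theorem 5.5 forces $\kappa_0$ to decay at least exponentially in $n$. The constants $d_0$ and $\kappa_0$ are not explicit, and the exact growth of $n^*(\kappa)$ is not determined. Theorem 5.5 gives no useful bound on $T$. For procedures that use more than ranks, the lower bounds rely on the margins being unrestricted. Finally, it remains open whether $T^*(\kappa)$ is finite for all small $\kappa$ when the shared graph is a triangle and $n$ is a large constant.
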